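# An Elementary Proof of the Accuracy of CPCA Given Accurate Local Proxies

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider the accuracy theorem of He, He, Chen and Guan for CPCA. In this algorithm, the agents of a static, connected, undirected network, who know an upper bound on their number, minimize an average of Lipschitz functions on a common interval. We give a short, self-contained proof that every agent finds the optimal value to within $\epsilon$, under the premise that the original proof also uses: each local polynomial proxy is uniformly within $\epsilon/2$ of its objective. The algorithm and its parameters are unchanged. The simplification comes from i) Cassini's identity and a shortest-path estimate, which replace Nesterov's convergence theorem and three results on Markov chains, and ii) following the values of the proxies at one point instead of their coefficient errors. We also show that the premise cannot be dropped, and that it can be enforced when Lipschitz constants are known.

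## I. Introduction

The Chebyshev Proxy and Consensus-based Algorithm (CPCA) of He et al. [1] solves univariate distributed optimization problems without convexity. Each agent replaces its objective by a polynomial, the network averages these polynomials by accelerated consensus, and each agent minimizes the result. The main theorem [1, Theorem 4] asserts that the computed value is within a prescribed $\epsilon$ of the optimum. The number of consensus rounds is fixed by a formula, so the theorem depends on an explicit accelerated convergence rate.

The existing proof has three layers, the first two due to Olshevsky [2]. First, the spectral gap of the weight matrix is bounded by combining a hitting-time theorem [3], a comparison of mixing and hitting times, and a comparison of mixing time and spectral gap. Second, Nesterov's theorem on accelerated gradient descent turns the gap into a consensus rate. Third, [1] passes from this rate to pairwise differences, then to coefficient errors, and finally to polynomials and their minima. A later version of the method appears in [4]. We treat the algorithm of [1] and have not compared our proof with that text.

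However, none of the imported theorems is needed. Every nonconstant mode of the iteration satisfies a two-term recurrence, whose Cassini determinant decays exactly geometrically and controls the size of the mode. Our contributions are as follows.

1) We prove the consensus rate from the spectral theorem, the Cauchy–Schwarz inequality and the maximum of a quadratic. The bound has asymptotically twice the exponent of the one in [2].
2) We deduce the accuracy theorem by applying this rate at each point of the interval. If the local proxies are $\epsilon/2$-accurate, as the proof in [1] takes them to be, the final error is at most $3\epsilon/4$. No lemma of [1] or [2] is assumed.
3) We show that the sampling test in [1] does not guarantee this premise, so the theorem is false if read without it. When the agents know Lipschitz constants, a larger starting degree guarantees it.

The ingredients are classical, and the simplification lies in their combination. Bounding an eigenvalue along a path from the largest entry of its eigenvector goes back to Landau and Odlyzko [5]. The degree count along a shortest path is standard and underlies [3]. The decay rate of oscillating momentum modes goes back to Polyak [6], and quadratic invariants for such modes appear in [7] and [8, Appendix E.3]. The coefficient estimate (7) and the final comparison of minima come from [1] and are reproved here.

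Section II proves the consensus rate and formulates the problem. Section III describes CPCA. Section IV proves its accuracy and examines the premise. Section V concludes.

*Notations.* We write $v'$, $\|v\|$ and $\|v\|_\infty$ for the transpose, Euclidean norm and maximum norm of a vector, and $\mathbf 1$ for the all-ones vector. Superscripts count rounds. Arithmetic is exact.

## II. Preliminaries and Problem Formulation

The $N$ agents are the vertices of a static, connected, undirected graph, and $d_i$ is the degree of agent $i$.

**Assumption 1.** *All agents know the same integer $U\ge N$.*

The further condition $U\le cN$ in [1] plays no role in accuracy.

### A. Accelerated Consensus

Give each edge $\{i,j\}$ the weight $w_{ij}=1/(2\max(d_i,d_j))$. Let $W$ be the symmetric matrix with these entries on edges, zeros elsewhere off the diagonal, and $W\mathbf 1=\mathbf 1$. Then

$$
v'(I-W)v=\sum_{\text{edges }\{i,j\}}w_{ij}(v_i-v_j)^2. \tag{1}
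$$

**Lemma 1.** *If $Wv=\lambda v$ with $v\neq0$ and $\mathbf 1'v=0$, then $0\le\lambda\le 1-1/(12N^2)$.*

*Proof.* The weights at any vertex sum to at most $1/2$, and $(v_i-v_j)^2\le2v_i^2+2v_j^2$. Hence (1) is at most $\|v\|^2$, which gives $\lambda\ge0$.

Scale $v$ so that $v_i=\|v\|_\infty=1$ for some $i$, and take a shortest path $\Gamma$ from $i$ to a vertex $j$ with $v_j<0$. No vertex has more than three neighbors on $\Gamma$, since there would otherwise be a shortcut. The degrees on $\Gamma$ therefore sum to at most $3N$. As $1/w_{kl}\le 2(d_k+d_l)$, the reciprocal weights of the edges of $\Gamma$ sum to at most $12N$. By Cauchy–Schwarz along $\Gamma$ and (1),

$$
1\le(v_i-v_j)^2\le 12N\,v'(I-W)v=12N(1-\lambda)\|v\|^2\le12N^2(1-\lambda).\qquad\square
$$

Olshevsky's protocol [2], written as a single recurrence, is

$$
y^{t+1}=W\big((1+\beta)y^t-\beta y^{t-1}\big),\qquad y^{-1}=y^0,\qquad \beta=\frac{9U-1}{9U+1}. \tag{2}
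$$

**Theorem 2.** *Under Assumption 1, let $y^t\in\mathbb R^N$ follow (2), and let $\bar y$ be the mean of the entries of $y^0$. Then, for all $t\ge0$,*

$$
\|y^t-\bar y\mathbf 1\|^2\le2\beta^t\,\|y^0-\bar y\mathbf 1\|^2. \tag{3}
$$

*Proof.* The sequence $y^t-\bar y\mathbf 1$ also satisfies (2). Expand it in an orthonormal eigenbasis of $W$ containing $\mathbf 1/\sqrt N$. The coordinate along $\mathbf 1$ starts at zero and stays there. Any other coordinate satisfies

$$
z_{t+1}=\lambda(1+\beta)z_t-\lambda\beta z_{t-1},\qquad z_{-1}=z_0,
$$

with $\lambda$ as in Lemma 1. Put $\Delta_t=z_t^2-z_{t+1}z_{t-1}$. The recurrence gives Cassini's identity,

$$
\Delta_{t+1}=z_{t+1}\big(z_{t+1}-\lambda(1+\beta)z_t\big)+\lambda\beta z_t^2=\lambda\beta\,\Delta_t .
$$

Since $z_1=\lambda z_0$, it follows that

$$
\Delta_t=(\lambda\beta)^t(1-\lambda)z_0^2. \tag{4}
$$

On the other hand, maximizing a concave quadratic in $z_{t-1}$ gives

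$$
z_{t+1}z_{t-1}=\lambda z_{t-1}\big((1+\beta)z_t-\beta z_{t-1}\big)
\le\lambda\frac{(1+\beta)^2}{4\beta}z_t^2
=\Big(\lambda+\frac{\lambda}{81U^2-1}\Big)z_t^2. \tag{5}
$$

By Lemma 1, $\lambda/(81U^2-1)\le1/(24N^2)\le(1-\lambda)/2$. Thus (5) yields $\Delta_t\ge(1-\lambda)z_t^2/2$. Comparing with (4) gives $z_t^2\le2\beta^tz_0^2$, and summing over the coordinates proves (3). $\square$

*Remark 1.* The bound of [2] used in [1] is (3) with the larger number $1-1/(9U)$ in place of $\beta$. The ratio $\ln\beta/\ln(1-1/(9U))$ tends to $2$ as $U\to\infty$. The tutorial [9] states that bound with prefactor $18$. Theorem 2 confirms the prefactor $2$ on which CPCA is calibrated.

### B. Chebyshev Polynomial Approximation

Fix $a<b$ and put $S=2/(b-a)$. Let $T_j$ be the Chebyshev polynomials, defined by $T_j(\cos\theta)=\cos j\theta$. For $v=(v(0),\dots,v(m))$, with $m\ge2$ and $v(k)=0$ for $k>m$, define

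$$
\begin{gathered}
P[v](x)=\sum_{j=0}^mc_jT_j\Big(\frac{2x-a-b}{b-a}\Big),\\
c_0=v(0),\qquad c_1=\frac{2v(1)-v(3)}{2S},\qquad c_j=\frac{v(j)-v(j+2)}{2jS}\quad(2\le j\le m).
\end{gathered} \tag{6}
$$

These equations are triangular, so every polynomial of degree at most $m$ is $P[v]$ for exactly one $v$. This is the encoding used in [1], where $v(1),\dots,v(m)$ are the Chebyshev coefficients of the derivative.

The map $P$ is linear and is unaffected by appending zeros to $v$. Since $|T_j|\le1$ on $[-1,1]$ and $\sum_{j=2}^m1/j\le\ln m$, every $x\in[a,b]$ satisfies

$$
|P[v](x)|\le\sum_{j=0}^m|c_j|\le\Lambda\|v\|_\infty,\qquad \Lambda=1+\frac1S\Big(\frac32+\ln m\Big). \tag{7}
$$

### C. Problem Formulation

Agent $i$ holds a function $f_i$, and the network seeks

$$
f^*=\min_{x\in[a,b]}f(x),\qquad f=\frac1N\sum_{i=1}^Nf_i .
$$

**Assumption 2.** *Each $f_i$ is Lipschitz on its constraint set.*

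**Assumption 3.** *All constraint sets equal $[a,b]$.*

## III. The Algorithm

We recall the three stages of CPCA [1] for a tolerance $\epsilon>0$.

### A. Initialization

Agent $i$ forms the polynomial $p_i$ of degree at most $m_i$ that interpolates $f_i$ on the grid

$$
\frac{a+b}2+\frac{b-a}2\cos\frac{j\pi}{m_i},\qquad j=0,\dots,m_i .
$$

Starting from $m_i=2$, it doubles $m_i$ until $|f_i-p_i|\le\epsilon/2$ on the grid of order $2m_i$. It then stores the vector $p_i^0$ with $P[p_i^0]=p_i$.

The analysis in [1] takes the result to satisfy the following condition, numbered (7) there:

$$
|f_i(x)-p_i(x)|\le\epsilon/2\qquad\text{for all }i\text{ and all }x\in[a,b]. \tag{8}
$$

Section IV-B shows that the doubling terminates and discusses (8).

### B. Iteration

Missing vector entries are read as zeros, so we may regard all vectors as having length $m+1$, where $m=\max_im_i$. Starting from $q_i^0=p_i^0$, the agents compute

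$$
p_i^t=\sum_jW_{ij}\,q_j^{t-1},\qquad q_i^t=p_i^t+\beta\,(p_i^t-p_i^{t-1}).
$$

Eliminating $q$ shows that each entry of the vectors follows (2) across the network.

In parallel, the agents propagate entrywise maxima and minima of the initial vectors. The graph has diameter less than $U$, so after $U$ rounds all agents know $m$ and

$$
D=\max_{i,j}\|p_i^0-p_j^0\|_\infty .
$$

They stop at the least integer $K\ge U$ such that

$$
2\sqrt{2U}\,\rho^KD\le\delta,\qquad\text{where}\quad \rho=\sqrt{1-\frac1{9U}},\quad\delta=\frac{\epsilon}{2\Lambda}. \tag{9}
$$

This is the rule in [1, (8) and (11)], written so that it also covers $D=0$.

### C. Finding Minima

Agent $i$ compares the values of $P[p_i^K]$ at $a$, at $b$, and at its stationary points in between. It therefore returns

$$
f_e^*=\min_{x\in[a,b]}P[p_i^K](x).
$$

In [1] the stationary points are computed from a colleague matrix. The choice of exact root finder does not affect the analysis.

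## IV. Analysis of CPCA

### A. Accuracy of CPCA

**Theorem 3.** *Suppose Assumptions 1–3 hold, and let $\eta=\max_i\max_{x\in[a,b]}|f_i(x)-p_i(x)|$. Then the output of every agent satisfies*

$$
|f_e^*-f^*|\le\eta+\epsilon/4 .
$$

*In particular, if (8) holds, then $|f_e^*-f^*|\le3\epsilon/4\le\epsilon$.*

*Proof.* Fix $x\in[a,b]$ and put $y_i^t=P[p_i^t](x)$. Since $P$ is linear, $y^t$ follows (2). Its initial mean $\bar y=\frac1N\sum_jp_j(x)$ is within $\eta$ of $f(x)$.

By (7), any two entries of $y^0$ differ by at most $\Lambda D$, so $\|y^0-\bar y\mathbf 1\|\le\sqrt N\Lambda D$. Theorem 2, the inequality $\beta\le\rho^2$ and the rule (9) give

$$
|y_i^K-\bar y|\le\sqrt{2U}\,\rho^K\Lambda D\le\frac{\Lambda\delta}2=\frac\epsilon4 .
$$

Consequently, for every $x\in[a,b]$,

$$
f(x)-\eta-\epsilon/4\le P[p_i^K](x)\le f(x)+\eta+\epsilon/4 .
$$

Taking the minimum over $x$ of all three terms proves the claim. $\square$

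This completes the proof of [1, Theorem 4] under the premise (8) used there.

### B. Accuracy of the Local Proxies

This subsection concerns the premise itself, which [1] adopts on the strength of the practical reliability of adaptive interpolation. It is well known that tests based on finitely many samples can be fooled [10], [11], and that happens here.

**Proposition 4.** *Under Assumptions 1–3 alone, the error of CPCA at a fixed tolerance $\epsilon$ can be arbitrarily large, even for polynomial objectives.*

*Proof.* On $[-1,1]$ take $f_i=g_i+C(T_8-1)$, where the $g_i$ are fixed quadratics and $C>0$. The polynomial $T_8-1$ vanishes at every point $\cos(j\pi/4)$. Each agent therefore accepts $p_i=g_i$ at $m_i=2$, and the output is independent of $C$. But $T_8-1$ takes the value $-2$, so $f^*\to-\infty$ as $C\to\infty$. $\square$

A known Lipschitz constant removes the difficulty. The following estimate is the classical argument by coefficient decay and aliasing; see [12, Chapter 4] for the latter.

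**Proposition 5.** *If $f_i$ has Lipschitz constant $L_i$, then its interpolant on the grid of order $n$ has uniform error at most $L_i(b-a)/\sqrt n$. In particular, the doubling in Section III-A terminates.*

*Proof.* Put $M=L_i(b-a)/2$ and $g(\theta)=f_i\big(\frac{a+b}2+\frac{b-a}2\cos\theta\big)$. This function is even, periodic and Lipschitz, and $|dg/d\theta|\le M|\sin\theta|$ almost everywhere. Let $\sum_{k\ge0}a_k\cos k\theta$ be its Fourier series. Bessel's inequality for the derivative gives $\sum_kk^2a_k^2\le M^2$, so by Cauchy–Schwarz

$$
\sum_{k>n}|a_k|\le M\Big(\sum_{k>n}k^{-2}\Big)^{1/2}\le\frac M{\sqrt n}.
$$

In particular, the series converges uniformly to $g$.

Let $r_k\in\{0,\dots,n\}$ be the distance from $k$ to the nearest multiple of $2n$. Then $\cos k\theta=\cos r_k\theta$ at every $\theta=j\pi/n$, so the interpolant is $\sum_ka_k\cos r_k\theta$. Since $r_k=k$ for $k\le n$, its error is at most $2\sum_{k>n}|a_k|\le2M/\sqrt n$. $\square$

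**Corollary 6.** *Suppose Assumptions 1–3 hold, and each agent knows a Lipschitz constant $L_i$ of $f_i$ and starts the initialization at a degree*

$$
m_i\ge\max\{2,\;4L_i^2(b-a)^2/\epsilon^2\}.
$$

*Then every agent obtains $|f_e^*-f^*|\le\epsilon$.*

*Proof.* Proposition 5 gives (8), and Theorem 3 applies. $\square$

## V. Conclusion

Given $\epsilon/2$-accurate local proxies, the accuracy of CPCA follows from a shortest-path estimate, Cassini's identity and the linearity of polynomial evaluation. The proof keeps the original weights, momentum and stopping time. The premise on the proxies cannot be omitted, but a starting degree computed from known Lipschitz constants enforces it. We have not tried to optimize that degree, and we make no claim about the separate complexity statement [1, Theorem 5].
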